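# Sizing Networks of Lossy Storage under Markov Generation: A Log-Log Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single ideal battery fed by Markov net generation with positive drift needs capacity proportional to $\log(1/\delta)$ to bring the loss of load probability ($\mathsf{LOLP}$) down to $\delta$. We treat the corresponding problem for several stores with conversion losses, power ratings and transmission constraints. We assume a finite irreducible background chain, polyhedral operating constraints that do not depend on the state of charge, positive drift, free spilling, and that the stores can be refilled by shedding load. The capacity vectors that meet the target then form $\log(1/\delta)$ times an explicit polyhedron, up to an additive $O(\log\log(1/\delta))$ per store. The necessary condition holds even under perfect foresight, and the sufficient one uses a causal policy. Perfect forecasts therefore save at most $O(\log\log(1/\delta))$ storage, and we give a system in which they save this much. For a single bus with non-binding power ratings, where more efficient technologies cost more, we find the cheapest portfolio up to $O(1)$. The cheapest technology is built to order $\log(1/\delta)$, the most efficient to order $\log\log(1/\delta)$, and all others stay bounded. Constants depend on the system but not on $\delta$.

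## I. Introduction

A power system that runs on wind and sunshine has to carry its load through long spells of poor weather. No single storage technology does this well. Batteries return most of the energy they receive, but their capacity is expensive. Hydrogen is cheap to hold in bulk, but much of the energy is lost in conversion. Each store also has limited power, and reaches the load through a network of limited capacity.

A planner with a reliability target thus faces three questions. Which combinations of capacities meet the target? Which combination is cheapest? And if the plan is computed with the weather known in advance, how much must be added so that a real operator can meet it?

For one ideal battery, Deulkar, Nair and Kulkarni [1] showed that under positive drift the $\mathsf{LOLP}$ decays exponentially in the capacity, at a rate $\lambda$ given by an eigenvalue problem. With $n=\log(1/\delta)$, this gives the sizing rule $n/\lambda$. They extended the analysis to a shared battery in [2], and proposed transmission constrained networks as a further problem in [1]. With several stores, reliability also depends on dispatch. The operator must decide where to put energy before knowing where it will be needed, and correcting a wrong decision takes time and wastes energy.

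This paper answers the three questions for Markov weather and polyhedral operating constraints, under the assumptions of Section II and positive drift. Valuing the stores at fixed prices turns the system into a single battery. Finitely many price vectors matter, and their sizing rules define a polyhedron $\mathcal B$. We show that capacities in $(n-O(1))\mathcal B$ are necessary even with perfect foresight. Conversely, any capacities in $n\mathcal B$ suffice for a causal operator once $O(\log n)$ is added to each store.

The term $\log n$ is needed in two senses. First, forecasts can be worth this much. Second, the term appears in the optimal portfolio. On a single bus with non-binding ratings, an efficient store of size $(\log n)/\lambda$ gives a much larger inefficient store, up to a constant factor, the $\mathsf{LOLP}$ it would have if it too were efficient.

The closest work on the portfolio problem is that of Zachary [3], who schedules heterogeneous stores using marginal values of stored energy. He observed numerically that a very small lithium-ion store greatly reduces the hydrogen capacity required. Our results prove an effect of this kind and identify its scale. Kanoria et al. [4] study lossless storage on large lattices, and Göke [5] measures the cost of imperfect forecasts numerically.

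In queueing theory, Stolyar [6] and Venkataramanan and Lin [7] showed that suitable weighted scheduling rules attain optimal overflow exponents. Our policy builds on that idea. An optimal exponent, however, determines capacities only to within $o(n)$. Polyhedral structure is known to permit logarithmic or polylogarithmic buffers in average cost problems [8], [9]. To our knowledge, neither an $O(\log n)$ characterization for targets as rare as $e^{-n}$ nor the portfolio law was previously available.

Section II sets up the model. Section III characterizes the capacities that meet a target. Section IV treats the optimal portfolio and the value of forecasts. Supporting proofs are in the appendices.

## II. Model and Preliminaries

The background process $X(t)$ is an irreducible continuous-time Markov chain on a finite set $S$, with rate matrix $Q$ and invariant distribution $\pi$. It need not be reversible. It may describe generation, demand and equipment outages.

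There are $K$ stores, with capacities $b\in\mathbb R_+^K$ and contents $x(t)$. In state $i$, the operator chooses a point $(a,\ell)$ of a compact convex polytope $P_i\subset\mathbb R^K\times\mathbb R_+$. Here $a_k$ is the net rate of charge of store $k$, and $\ell$ is the total load shed. Energy may be spilled at any store. Thus

$$
\dot x(t)=a(t)-s(t),\qquad (a(t),\ell(t))\in P_{X(t)},\qquad s(t)\ge0,\qquad 0\le x(t)\le b. \tag{1}
$$

Vector inequalities are componentwise. A *policy* is any measurable process satisfying (1), with any initial charge. It may depend on the entire path of $X$. It is *causal* if it is adapted to $X$. Its loss of load probability and lost load rate are

$$
\mathsf{LOLP}=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\mathbb 1\{\ell(t)>0\}\,dt,\qquad
\mathsf{LLR}=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\ell(t)\,dt .
$$

Let $A_i=\{a:(a,0)\in P_i\}$ be the set of actions that serve all the load. We make two standing assumptions.

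* **(A1)** Every $A_i$ is non-empty. Otherwise $\mathsf{LOLP}\ge\pi_i$ for all capacities.
* **(A2)** There are points $(a^i,\ell^i)\in P_i$ with $a^i\ge0$ such that all coordinates of $\sum_i\pi_ia^i$ are positive. That is, the stores can be refilled if load may be shed.

For example, consider a single bus with net generation $r_i$ and stores with round-trip efficiencies $\eta_k$. Then $P_i$ is given by

$$
a_k=\eta_kp_k-q_k,\qquad \sum_k(p_k-q_k)\le r_i+\ell,\qquad 0\le\ell\le r_i^-, \tag{2}
$$

where the charging and discharging powers $p_k,q_k$ lie between zero and their ratings, and $r^\pm=\max(\pm r,0)$. DC power flow equations, line limits and proportional line losses add further linear constraints, so they fit the model too. Self-discharge does not.

We write $|\cdot|$ for the $\ell_1$ norm and $\mathbf 1$ for the all-ones vector. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the system and on the unit costs, but never on $b$ or $\delta$. In particular, $\mathsf{LLR}\le C\cdot\mathsf{LOLP}$. Throughout, $n=\log(1/\delta)$.

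Given a price vector $w\in\mathbb R_+^K$, define

$$
H_i(w)=\max_{a\in A_i}\langle w,a\rangle,\qquad \Delta(w)=\sum_i\pi_iH_i(w).
$$

We regard $H(w)\in\mathbb R^S$ as the net generation of a single battery of capacity $\langle w,b\rangle$, and $\Delta(w)$ as its drift.

Fix a finite set $\mathcal V\subset\mathbb R_+^K\setminus\{0\}$ of *basic prices* such that $\mathbb R_+^K$ is a union of cones, each generated by a subset of $\mathcal V$, on each of which $H$ is linear. Such a set exists: cut the orthant by the hyperplanes $\langle w,a-a'\rangle=0$, where $a,a'$ are distinct vertices of the same $A_i$, and take the extreme rays of the pieces. The system has *positive drift* if $\Delta(v)>0$ for every $v\in\mathcal V$. In that case $\Delta(w)\ge\kappa|w|$ for all $w\ge0$.

For $f\in\mathbb R^S$, let $\Lambda(f)$ be the Perron eigenvalue of $Q-\operatorname{diag}(f)$. Let $h(f)$ be its positive right eigenvector, with $|h(f)|=1$. Both are smooth in $f$. The function $\Lambda$ is convex, its partial derivatives are strictly negative, $\Lambda(0)=0$, and $\nabla\Lambda(0)=-\pi$. Also, $\Lambda(f)\ge Q_{ii}-f_i$ for every $i$.

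Suppose that $\Delta(v)>0$. If $H(v)$ has a negative entry, these facts give a unique $\lambda(v)\in(0,\infty)$ with

$$
\Lambda\big(\lambda(v)H(v)\big)=0.
$$

This is the single battery decay rate of [1] for the net generation $H(v)$. If $H(v)\ge0$, set $\lambda(v)=\infty$. Under positive drift, the *sizing polyhedron* is

$$
\mathcal B=\{\beta\in\mathbb R_+^K:\ \langle v,\beta\rangle\ge1/\lambda(v)\ \text{ for all }v\in\mathcal V\}. \tag{3}
$$

For instance, take a network of lossless lines with freely routed flows and an ideal store at every bus. A line of capacity $u_{kl}$ contributes $u_{kl}|w_k-w_l|$ to $H_i(w)$. We may then take $\mathcal V$ to be the indicators of non-empty sets of buses, and (3) has one constraint per cut.

Finally, for a function $F$ of the store contents and the background state, $\mathcal GF$ denotes its time derivative between jumps plus $\sum_jQ_{ij}F(\cdot,j)$. Under a causal policy and for Lipschitz $F$, the process $F-\int\mathcal GF\,dt$ is a martingale (Dynkin's formula). If $F$ is bounded, the expected time average of $\mathcal GF$ therefore tends to zero.

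### A. Two state example

Let net generation alternate between $-1$ and $+1$, leaving these values at rates $\alpha_->\alpha_+$. An ideal battery has decay rate $\lambda=\alpha_--\alpha_+$. Now use a lossless store of capacity $b_1$ whenever possible, and pass the remaining surplus or deficit to a second store of efficiency $\eta$.

By memorylessness, the second store is offered alternating deficits and surpluses of exponentially distributed sizes. A gambler's ruin calculation gives their parameters as

$$
\frac{\lambda\alpha_-e^{\lambda b_1}}{\alpha_-e^{\lambda b_1}-\alpha_+}
\qquad\text{and}\qquad
\frac{\lambda\alpha_+}{\alpha_-e^{\lambda b_1}-\alpha_+}.
$$

Conversion losses divide the second parameter by $\eta$. The decay rate in the second capacity is the resulting difference, when it is positive:

$$
\lambda\left(1-\frac{(1/\eta-1)\,\alpha_+}{\alpha_-e^{\lambda b_1}-\alpha_+}\right). \tag{4}
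$$

For $\alpha_-=3\alpha_+$ and $\eta=0.4$, this rises from $0.25\lambda$ at $b_1=0$ to about $0.93\lambda$ at $b_1=2/\lambda$. If the second store has size of order $n$, its inefficiency costs order $ne^{-\lambda b_1}$ in the exponent. This suggests that $b_1$ should be of order $\log n$.

## III. Large Battery Approximations

### A. A lower bound under perfect foresight

**Theorem 1.** *Let $v\in\mathcal V$. For all capacities $b$ and all policies, causal or not:*

1. *if $\Delta(v)<0$, then $\mathsf{LOLP}\ge\kappa$;*
2. *if $\Delta(v)>0$ and $\lambda(v)<\infty$, then $\mathsf{LOLP}\ge\kappa\, e^{-\lambda(v)\langle v,b\rangle}$.*

*Hence, under positive drift and for small $\delta$, $\mathsf{LOLP}\le\delta$ requires $b\in(n-C)\mathcal B$.*

The proof, in Appendix B, compares $\langle v,x(t)\rangle$ with a single battery.

### B. Positive drift: a matching causal policy

Each bound in Theorem 1 allows the operator to optimize for one price vector and to ignore how energy is divided among the stores. Our main result is that one causal policy nearly meets all these bounds at once.

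**Theorem 2.** *Assume positive drift. There is a constant $C$ such that, for all sufficiently small $\delta$ and all $b\in n\mathcal B$, some causal policy attains $\mathsf{LOLP}\le\delta$ with capacities $b+(C\log n)\mathbf 1$.*

No uniqueness or non-degeneracy condition is imposed, and $b$ may have zero coordinates.

For unit costs $c\in\mathbb R_+^K$, let $J(\delta)$ be the infimum of $\langle c,b\rangle$ over capacities for which some causal policy attains $\mathsf{LOLP}\le\delta$. Let $J^*(\delta)$ be the same infimum with all policies allowed.

**Corollary 1.** *Assume positive drift and let $\delta$ be small. If any policy attains $\mathsf{LOLP}\le\delta$ with capacities $b$, then a causal policy does so with capacities $b+(C\log n)\mathbf 1$. Moreover,*

$$
n\min_{\beta\in\mathcal B}\langle c,\beta\rangle-C\ \le\ J^*(\delta)\ \le\ J(\delta)\ \le\ n\min_{\beta\in\mathcal B}\langle c,\beta\rangle+C\log n .
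$$

Indeed, Theorem 1 gives $b\in(n-C)\mathcal B$, and hence $b+C'\mathbf 1\in n\mathcal B$ for some constant $C'$. Both statements then follow from Theorem 2.

### Proof of Theorem 2

The policy computes prices from the current contents and nearly maximizes the value of the energy stored. At a constant price, the eigenvector $h$ gives an exponential supermartingale. When the price moves, $h$ changes, and this creates an error. We show that the supermartingale has slack away from finitely many vectors, and we make prices move slowly near those vectors.

Define

$$
\mathcal C=\{0\}\cup\{\lambda(v)H(v):v\in\mathcal V,\ \lambda(v)<\infty\},\qquad d(f)=\min_{\gamma\in\mathcal C}|f-\gamma| .
$$

Note that $\Lambda=0$ on $\mathcal C$. Let $M=1+\max_{\gamma\in\mathcal C}|\gamma|$, and let $\mathcal D$ be the compact set of $f\in\mathbb R^S$ such that $f_0\le f\le M\mathbf 1$ for some $f_0$ in the convex hull of $\mathcal C$.

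**Lemma 1.** *There is $\kappa_1>0$ such that $\Lambda(f)\le-\kappa_1d(f)$ on $\mathcal D$. Moreover, $\Lambda(f/2)<0$ for every nonzero $f\in\mathcal D$.*

Lemmas 1 and 2 are proved in Appendix A.

*Step 1: Prices.* Fix $\beta\in\mathcal B$ and a large number $m$. In Steps 1 to 4, constants may depend on $\beta$ but not on $m$. Set

$$
\mathcal W=\{w\in[0,m]^K:\langle w,\beta\rangle\le1\},\qquad f_i(w)=\min(H_i(w),M).
$$

We claim that $f(w)\in\mathcal D$ for $w\in\mathcal W$. Write $w=\sum_vt_vv$ with $t_v\ge0$, using the generators of one cone on which $H$ is linear. Then

$$
H(w)\ge\sum_{v:\lambda(v)<\infty}\frac{t_v}{\lambda(v)}\,\lambda(v)H(v),\qquad
\sum_v\frac{t_v}{\lambda(v)}\le\sum_vt_v\langle v,\beta\rangle\le1 .
$$

Since $0\in\mathcal C$, the vector $H(w)$ dominates a point of the convex hull of $\mathcal C$. Truncation at $M$ preserves this, which proves the claim.

Let $\mathcal F$ be the finite family of affine functions consisting of the coordinates $w_k$ and the functions

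$$
w\mapsto\langle w,a\rangle-\gamma_i,\qquad i\in S,\quad a\text{ a vertex of }A_i,\quad\gamma\in\mathcal C .
$$

For a small constant $\varepsilon>0$, to be chosen in Step 3, define

$$
\Psi(w)=L\sum_kw_k+\frac1\varepsilon\sum_{\varphi\in\mathcal F}\int_{\varphi(0)}^{\varphi(w)}\operatorname{arsinh}(mt)\,dt .
$$

The integral is the hyperbolic entropy of [10]. On $[0,m]^K$ we have $|\operatorname{arsinh}(m\varphi(w))|\le C\log m$. We may therefore take $L=O(\varepsilon^{-1}\log m)$ such that $2\le\partial_k\Psi\le2L$ there, for every $k$. In particular,

$$
0\le\Psi(w)\le2L|w|. \tag{5}
$$

For a vector $z$ of depths of discharge, let

$$
W(z)=\max_{w\in\mathcal W}\{\langle w,z\rangle-\Psi(w)\}.
$$

Since $\Psi$ is strongly convex on $\mathcal W$, the maximizer $w(z)$ is unique and Lipschitz in $z$, and $\nabla W(z)=w(z)$. Further,

$$
z_k\le1\quad\Longrightarrow\quad w_k(z)=0, \tag{6}
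$$

because otherwise lowering $w_k$ would increase the objective.

**Lemma 2.** *There is a constant $\chi$, independent of $m$ and $\varepsilon$, such that for all $z,z'$ and all $\varphi\in\mathcal F$,*

$$
\big|\operatorname{arsinh}\big(m\varphi(w(z'))\big)-\operatorname{arsinh}\big(m\varphi(w(z))\big)\big|\le\varepsilon\chi\,|z'-z| .
$$

*Step 2: The policy.* Use capacities $b_k=m\beta_k+2L+1$, and write $z=b-x$. The policy alternates between two phases.

A *normal phase* starts with all stores full. In state $i$ it sheds no load and takes the action

$$
a=\frac{\sum_{a'}a'\,e^{m^2\langle w(z),a'\rangle}}{\sum_{a'}e^{m^2\langle w(z),a'\rangle}},
$$

where the sums run over the vertices of $A_i$. This action satisfies $\langle w(z),a\rangle\ge H_i(w(z))-C/m^2$. Energy is spilled so that

$$
\dot z_k=a_k^--a_k^+\min(1,z_k).
$$

Between jumps of $X$ this is a Lipschitz differential equation. It preserves $z\ge0$, and $|\dot z|$ is bounded independently of $m$ and $\varepsilon$. By (6), spilled energy has price zero. Hence, with $f=f(w(z))$,

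$$
\frac{d}{dt}W(z)=-\langle w(z),a\rangle\le-f_i+C/m^2 . \tag{7}
$$

The normal phase ends when some store becomes empty. A *refill phase* then applies the actions of (A2), spilling at full stores, until all stores are full. Its conditional expected length is at most $Cm$. Load is shed only in refill phases.

*Step 3: The drift inequality.* In a normal phase, Lemma 2 gives, for almost every time and every $\varphi\in\mathcal F$,

$$
\Big|\frac d{dt}\varphi(w(z))\Big|\le C\varepsilon\big(|\varphi(w(z))|+1/m\big).
$$

For almost every time, $\dot f_j$ is either zero or the derivative of $\langle w(z),a'\rangle$ for a vertex $a'$ of $A_j$ with $\langle w(z),a'\rangle=f_j$. Consequently $|\dot f_j|\le C\varepsilon(|f_j-\gamma_j|+1/m)$ for every $\gamma\in\mathcal C$. Choosing the nearest $\gamma$ yields

$$
|\dot f|\le C\varepsilon\big(d(f)+1/m\big). \tag{8}
$$

Let $\rho=1-1/m$ and

$$
F(z,i)=e^{\rho W(z)}\,h_i\big(\rho f(w(z))\big).
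$$

The functions $\log h_i$ are bounded and Lipschitz on $[-M,M]^S$. By (7), (8) and the eigenvalue equation,

$$
\frac{\mathcal GF}{F}\le\Lambda(\rho f)+C_1\varepsilon\big(d(f)+1/m\big)+\frac C{m^2}, \tag{9}
$$

where $C_1$ does not depend on $\varepsilon$. For $m\ge4$, convexity and Lemma 1 give

$$
\Lambda(\rho f)\le\Big(1-\frac2m\Big)\Lambda(f)+\frac2m\Lambda(f/2)\le-\frac{\kappa_1}2d(f)+\frac2m\Lambda(f/2). \tag{10}
$$

Suppose first that $|w(z)|\ge1/(1+|\beta|)$. By positive drift, $\max_jf_j$ is bounded below by a positive constant. Lemma 1 and compactness then give $\Lambda(f/2)\le-\kappa_2$, with $\kappa_2>0$ independent of $m$ and $\varepsilon$. Fix $\varepsilon$ so that $C_1\varepsilon\le\min(\kappa_1/2,\kappa_2)$. Then (9) and (10) show that $\mathcal GF\le0$ for all large $m$.

Suppose instead that $|w(z)|<1/(1+|\beta|)$. Then $tw(z)\in\mathcal W$ for all $t$ near $1$. Optimality in $t$ gives

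$$
\langle w(z),z\rangle=\langle w(z),\nabla\Psi(w(z))\rangle\le2L .
$$

Thus $W(z)\le2L$, and (9) gives $\mathcal GF\le Ce^{2L}$. In both cases,

$$
\mathcal GF\le m^{C}. \tag{11}
$$

*Step 4: Counting refills.* At the start of a normal phase, $W=0$ and $F\le1$. At its end, $z_k=b_k$ for some $k$. Let $t=1/\beta_k$ if $\beta_k>0$, and $t=m$ otherwise. With $e_k$ the $k$th unit vector, $te_k\in\mathcal W$ for large $m$. By (5),

$$
W(z)\ge t(b_k-2L)=t(m\beta_k+1)\ge m .
$$

So $F\ge\kappa e^m$ at the end of each normal phase.

Let $N(T)$ be the number of normal phases completed by time $T$. It is bounded for fixed $T$, because $|\dot z|$ is bounded. Apply Dynkin's formula and (11) to each normal phase, stopped at $T$, and sum. This gives

$$
\kappa e^m\,\mathbb EN(T)\le\mathbb EN(T)+1+m^CT .
$$

Each refill has conditional expected length at most $Cm$. After enlarging $C$, we conclude that

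$$
\mathsf{LOLP}\le m^Ce^{-m}\quad\text{with capacities at most}\quad m\beta+(C\log m)\mathbf 1. \tag{12}
$$

*Step 5: Uniformity.* The polyhedron $\mathcal B$ has finitely many vertices $\beta^1,\dots,\beta^R$, and each of its points dominates a convex combination of them. Take $m=n+C'\log n$, with $C'$ so large that the bound in (12) is at most $\delta/R$ at every vertex.

Given $b\ge n\sum_jt_j\beta^j$ with convex weights $t_j$, simulate the $R$ policies on the observed path of $X$. Use the combination of their contents, actions and spills with weights $t_j$. Since each $P_i$ is convex, this is a causal policy for the capacities $b+(C\log n)\mathbf 1$. It sheds load only when one of the $R$ policies does, so $\mathsf{LOLP}\le\delta$. ∎

## IV. Case Studies

We now examine two settings in which the term of order $\log n$ is present.

### A. Portfolio sizing

Consider the single bus (2) with $K\ge2$ and $1\ge\eta_1>\dots>\eta_K>0$. Assume that all power ratings are at least $\max_i|r_i|$. Let

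$$
g_i=\eta_1r_i^+-r_i^-
$$

be the net generation as seen by the most efficient store. Assume that $g$ has a negative entry and that $\sum_i\pi_ig_i>0$. Let $\lambda>0$ solve $\Lambda(\lambda g)=0$, and write $B=\sum_kb_k$.

Assumptions (A1) and (A2) hold. So does positive drift, since one can meet all deficits from store 1 and divert a small share of the surplus to the other stores.

**Theorem 3.** *In this setting, for every $b$, all policies satisfy*

$$
\mathsf{LOLP}\ge\kappa\exp\big(-\lambda B+\kappa(B-b_1)e^{-\lambda b_1}\big),
$$

*and some causal policy satisfies*

$$
\mathsf{LOLP}\le C\exp\big(-\lambda B+C(B-b_1)e^{-\lambda b_1}\big).
$$

The proof is in Appendix B.

*Connection with the two state example:* In (4), the decay rate of the second store falls short of $\lambda$ by a quantity of order $e^{-\lambda b_1}$. Theorem 3 extends this to every finite irreducible chain, and shows that forecasts cannot remove the shortfall.

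**Theorem 4.** *In the same setting, let $c_1>\dots>c_K>0$. As $\delta\to0$, both $J(\delta)$ and $J^*(\delta)$ equal*

$$
\frac{c_K}{\lambda}\log\frac1\delta+\frac{c_1-c_K}{\lambda}\log\log\frac1\delta+O(1). \tag{13}
$$

*Any capacities that meet the target at a cost within $O(1)$ of the optimum satisfy*

$$
b_1=\frac{\log n}\lambda+O(1),\qquad b_k=O(1)\ \ (1<k<K),\qquad b_K=\frac{n-\log n}{\lambda}+O(1).
$$

*Proof.* Take $b_1=(\log n)/\lambda$, no intermediate stores, and $B=n/\lambda+C'$. By Theorem 3, a causal policy meets the target if $C'$ is a large enough constant and $n$ is large. The cost is (13).

Conversely, suppose some policy meets the target at a cost no greater than (13). Theorem 3 gives

$$
\lambda B\ge n-C+\kappa(B-b_1)e^{-\lambda b_1}. \tag{14}
$$

The cost can be written as

$$
\langle c,b\rangle=c_KB+(c_1-c_K)b_1+\sum_{1<k<K}(c_k-c_K)b_k .
$$

Since $\lambda B\ge n-C$, the cost bound forces $b_1=O(\log n)$. Hence $B-b_1\ge n/(2\lambda)$ for large $n$. Write $\lambda b_1=\log n+t$. By (14),

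$$
\lambda\langle c,b\rangle-c_Kn-(c_1-c_K)\log n\ \ge\ -C+\kappa e^{-t}+(c_1-c_K)t+\lambda\sum_{1<k<K}(c_k-c_K)b_k .
$$

The right side is bounded below, which proves (13). It tends to infinity if $|t|$ or an intermediate capacity does. These quantities are therefore bounded, and the cost then determines $b_K$ up to $O(1)$. ∎

The leading term of (13) combines the price of the cheapest technology with the decay rate of the most efficient one. The other efficiencies affect only the $O(1)$ term. In particular, the $C\log n$ in Theorem 2 cannot be replaced by $o(\log n)$, even for non-causal policies.

### B. The value of forecasts

In Theorem 4, forecasts save only $O(1)$. They can save more when a small store must guard against surplus and deficit at the same time.

Let $S=\{0,+,-\}$. The chain moves from $0$ to each of $+$ and $-$ at rate $1$. It returns to $0$ from $+$ at rate $1$, and from $-$ at rate $3$. There are two buses, each with an ideal store. Bus 1 has net generation $r_0=0$, $r_\pm=\pm1$, and its deficit may be shed. Bus 2 has no generation or load.

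Two lines join the buses. The first accepts up to $2$ units of power at either end and delivers half of it. The second is lossless, has capacity $8$, and is in service only in state $0$.

Assumptions (A1) and (A2) hold. Since $\pi=(3,3,1)/7$, we have $\Delta(w)\ge(24|w_1-w_2|+2w_1)/7$, so the drift is positive.

**Theorem 5.** *For this system with $c=(11,1)$ and small $\delta$,*

$$
J^*(\delta)\le n+8\log n+C,\qquad J(\delta)\ge n+9\log n-C .
$$

The proof is in Appendix C. With Corollary 1, it gives $J(\delta)-J^*(\delta)=\Theta(\log\log(1/\delta))$ for this system.

## V. Concluding Remarks

For polyhedral systems with positive drift, sizing against a small $\mathsf{LOLP}$ target reduces, up to $O(\log\log(1/\delta))$, to a linear program. Its constraints are single battery rules of the kind given in [1]. The same order bounds the value of perfect forecasts and cannot be improved in general. Our lower bounds are proved for $\mathsf{LLR}$ and our upper bounds for $\mathsf{LOLP}$, so all the theorems hold for either metric.

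The results concern a fixed system as $\delta\to0$. We have not optimized the constants or tested the policy on data, and the number of basic prices can be exponential in $K$. It would be useful to control the constants in terms of the size of the network. Quadratic line losses and self-discharge also remain to be treated, since our proof uses finitely many basic prices and constraints that do not depend on the state of charge.

## Appendix A: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

We first show that

$$
f\ne f',\quad\Lambda(f)\le0,\quad\Lambda(f')\le0\qquad\Longrightarrow\qquad\Lambda\big(\tfrac12(f+f')\big)<0. \tag{15}
$$

This is a strict form of the classical convexity of the Perron eigenvalue (cf. [11]). Let $h=h(f)$, $h'=h(f')$ and $u_i=\sqrt{h_ih_i'}$. Since $u_j/u_i\le\frac12(h_j/h_i+h_j'/h_i')$,

$$
\Big(Q-\operatorname{diag}\tfrac12(f+f')\Big)u\le\tfrac12\big(\Lambda(f)+\Lambda(f')\big)u .
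$$

Multiply by the positive left Perron eigenvector of the matrix on the left. We find that $\Lambda(\frac12(f+f'))\le\frac12(\Lambda(f)+\Lambda(f'))$. By irreducibility, equality requires $h=h'$. If the conclusion of (15) failed, we would therefore have $h=h'$ and $\Lambda(f)=\Lambda(f')=0$. The eigenvalue equations would then give $f=f'$. This proves (15).

Now let $f_0=\sum_{\gamma\in\mathcal C}t_\gamma\gamma$ be a convex combination. Let $N$ be the number of points of $\mathcal C$, and let $\gamma^*$ have the largest weight, so that $t_{\gamma^*}\ge1/N$. For each $\gamma\ne\gamma^*$, move weight $t_\gamma/N$ from each of $\gamma$ and $\gamma^*$ to their midpoint. All weights stay nonnegative, and the combination still equals $f_0$. By convexity, (15) and the finiteness of $\mathcal C$,

$$
\Lambda(f_0)\le\sum_{\gamma\ne\gamma^*}\frac{2t_\gamma}N\Lambda\Big(\frac{\gamma+\gamma^*}2\Big)\le-\kappa\sum_\gamma t_\gamma|\gamma-\gamma^*|\le-\kappa|f_0-\gamma^*| .
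$$

The partial derivatives of $\Lambda$ are at most $-\kappa$ on $[-M,M]^S$. So for $f_0\le f\le M\mathbf 1$,

$$
\Lambda(f)\le\Lambda(f_0)-\kappa|f-f_0|\le-\kappa_1|f-\gamma^*|\le-\kappa_1d(f).
$$

The second statement of the lemma is (15) with $f'=0$. ∎

### B. Proof of Lemma 2

The lemma is a nonlinear form of the bound on scaled projections in [12], [13].

Consider the finite list of vectors consisting of $\beta$ and the gradients $\nabla\varphi$, $\varphi\in\mathcal F$. It contains the unit vectors, and it does not depend on $m$ or $\varepsilon$. Each $u\in\mathbb R^K$ has a pattern of signs, in $\{-,0,+\}$, of its inner products with this list. For each pattern that occurs, fix one representative whose nonzero inner products all have absolute value at least $1$. Let $\chi$ be the largest norm of a representative.

Let $w=w(z)$ and $w'=w(z')$, and let $\bar u$ represent the pattern of $w'-w$. The optimality condition at $w$ is

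$$
z=L\mathbf 1+\frac1\varepsilon\sum_{\varphi}\operatorname{arsinh}(m\varphi(w))\,\nabla\varphi+\nu,
$$

where $\nu$ is a nonnegative combination of outer normals of the constraints of $\mathcal W$ active at $w$. The same holds at $w'$ with a vector $\nu'$.

Each normal is $\beta$ or $\pm e_k$. Its inner product with $w'-w$ is nonpositive if it is active at $w$, and nonnegative if it is active at $w'$. The same signs hold for $\bar u$, so $\langle\nu'-\nu,\bar u\rangle\ge0$.

Put $y_\varphi=\operatorname{arsinh}(m\varphi(w'))-\operatorname{arsinh}(m\varphi(w))$. This has the sign of $\langle\nabla\varphi,w'-w\rangle$, and hence of $\langle\nabla\varphi,\bar u\rangle$. Subtracting the two optimality conditions gives

$$
\chi|z'-z|\ge\langle z'-z,\bar u\rangle\ge\frac1\varepsilon\sum_\varphi y_\varphi\langle\nabla\varphi,\bar u\rangle\ge\frac1\varepsilon\sum_\varphi|y_\varphi| .\qquad∎
$$

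## Appendix B: Proofs of Theorems 1 and 3

Both theorems follow from an analysis of two stores. Let $g\in\mathbb R^S$ have a negative entry and mean $\Delta>0$. Let $\lambda>0$ solve $\Lambda(\lambda g)=0$, and fix $\eta\in(0,1)$ and $b_1,b_2\ge0$.

The *priority rule* has five modes in state $i$.

1. If store 1 can follow $g_i$, then $\dot x_1=g_i$. This includes the case $g_i=0$.
2. If $g_i<0$, store 1 is empty and store 2 is not, then $\dot x_2=g_i$.
3. If $g_i<0$ and both are empty, load is shed at rate $\ell_0=|g_i|$.
4. If $g_i>0$, store 1 is full and store 2 is not, then $\dot x_2=\eta g_i$.
5. If $g_i>0$ and both are full, the surplus is spilled.

Rates that are not mentioned are zero.

**Lemma 3.** *Let $y_1\in[0,b_1]$ and $y_2\in[0,b_2]$ be absolutely continuous, and let $\ell\ge0$. Suppose that*

$$
\dot y_1+\dot y_2\le g_{X(t)}+\ell,\qquad \dot y_1+\dot y_2/\eta\le g_{X(t)}+\ell. \tag{16}
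$$

*Then, on every path, $\int_0^T\ell_0\,dt\le\int_0^T\ell\,dt+b_1+b_2$.*

*Proof.* Put $u=y-x$ and $\Phi=\max(0,\ u_1+u_2,\ \eta u_1+u_2)$. At almost every time, $\dot\Phi$ equals the derivative of each expression attaining the maximum. We check that $\dot\Phi\le\ell-\ell_0$ in every mode.

In mode 1, all three expressions have derivative at most $\ell$. In mode 2, $u_1\ge0$, so the first or second attains the maximum, and both have derivative at most $\ell$. In mode 3, $u\ge0$, so the second attains it, with derivative at most $g_i+\ell=\ell-\ell_0$. In mode 4, $u_1\le0$, so the first or third attains it, with derivative at most $\eta\ell$. In mode 5, $u\le0$, so the first attains it.

Integrating and using $0\le\Phi\le b_1+b_2$ proves the lemma. ∎

**Lemma 4.** *With constants independent of $b_1$ and $b_2$, the priority rule satisfies*

$$
\kappa\, e^{-\lambda(b_1+b_2)+\kappa b_2e^{-\lambda b_1}}\le\mathsf{LLR}\le C\,e^{-\lambda(b_1+b_2)+Cb_2e^{-\lambda b_1}} .
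$$

*Proof.* Rescale $h=h(\lambda g)$ so that $\min_ih_i=1$, and let $\bar h=\max_ih_i$. Then $(Qh)_i=\lambda g_ih_i$. With $z=b-x$, consider

$$
F(z,i)=e^{\theta z_2}\big(\alpha+h_ie^{\lambda z_1}\big).
$$

Direct calculation gives

$$
\mathcal GF=\begin{cases}
0&\text{in mode 1,}\\
|g_i|\,e^{\theta z_2}\big[\theta\alpha-(\lambda-\theta)h_ie^{\lambda b_1}\big]&\text{in mode 2,}\\
-\lambda h_ie^{\lambda b_1+\theta b_2}\,\ell_0&\text{in mode 3,}\\
g_i\,e^{\theta z_2}\big[\lambda h_i-\eta\theta(\alpha+h_i)\big]&\text{in mode 4,}\\
\lambda g_ih_i&\text{in mode 5.}
\end{cases}
$$

For the lower bound, take

$$
\alpha=\frac{1-\eta}{2\eta},\qquad \zeta=\frac{\lambda\alpha}{\alpha+\bar h},\qquad\theta=\lambda-\zeta e^{-\lambda b_1}\in(0,\lambda).
$$

The bracket in mode 2 is at least $(\lambda-\zeta)\alpha-\zeta\bar h=0$. In modes 4 and 5, $\mathcal GF\ge\lambda(1-\eta)g_i/2$. Since $x_1$ is bounded, mode 1 contributes nothing to the long run average of $g_{X(t)}$. Modes 4 and 5 therefore contribute at least $\Delta$. As $\mathcal GF$ averages to zero,

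$$
\bar h\,e^{\lambda b_1+\theta b_2}\,\mathsf{LLR}\ge(1-\eta)\Delta/2 .
$$

For the upper bound, take $\alpha=2\bar h/\eta$ and $\zeta=\lambda\alpha$. If $\zeta e^{-\lambda b_1}\le\lambda/2$, let $\theta=\lambda-\zeta e^{-\lambda b_1}$. Both brackets are then nonpositive. Otherwise let $\theta=0$. In either case $\theta\ge\lambda-2\zeta e^{-\lambda b_1}$, and

$$
\mathcal GF\le\lambda\bar h\,g_i^+-\lambda e^{\lambda b_1+\theta b_2}\ell_0 .
$$

Averaging gives the upper bound. ∎

*Proof of Theorem 1.* Choose $\mu>0$ such that

$$
\langle v,a\rangle\le H_i(v)+\mu\ell\qquad\text{for all }i\text{ and }(a,\ell)\in P_i .
$$

This is possible because the inequality holds at every vertex with $\ell=0$, and there are finitely many other vertices. Under any policy, $y_1=\langle v,x\rangle$ lies in $[0,\langle v,b\rangle]$ and satisfies $\dot y_1\le H_{X(t)}(v)+\mu\ell$.

If $\Delta(v)<0$, averaging gives $\mathsf{LLR}\ge-\Delta(v)/\mu$. For the second statement, apply Lemmas 3 and 4 with $g=H(v)$, capacities $(\langle v,b\rangle,0)$, $y_2=0$, $\eta=1/2$, and $\mu\ell$ in place of $\ell$. In both cases, conclude using $\mathsf{LLR}\le C\cdot\mathsf{LOLP}$. ∎

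*Proof of Theorem 3.* For the lower bound, let $y_1=x_1$, $y_2=\sum_{k\ge2}x_k$ and $\eta=\eta_2/\eta_1$. Put $p=\sum_kp_k$ and $q=\sum_kq_k$. By (2), both left sides in (16) are at most

$$
\eta_1p-q\le\min\big(p-q,\ \eta_1(p-q)\big)\le g_i+\ell .
$$

Lemmas 3 and 4, with capacities $(b_1,B-b_1)$, give the claim.

For the upper bound, operate stores $2,\dots,K$ as one store of efficiency $\eta_K$. Divide its flows in proportion to the capacities, and spill the extra energy that the more efficient of these stores would retain. Use the priority rule with $\eta=\eta_K/\eta_1$, which respects the power ratings. Whenever this rule sheds load, it does so at rate at least $\min\{|r_i|:r_i<0\}$. Hence $\mathsf{LOLP}\le C\cdot\mathsf{LLR}$, and Lemma 4 applies. ∎

## Appendix C: Proof of Theorem 5

### A. Causal policies

Let $B=b_1+b_2$ and $y=B-x_1-x_2$. Any action has the form

$$
\dot x_1=r_i+\ell+u,\qquad\dot y=-r_i-\ell+\omega .
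$$

Here $u$ is the net effect of the lines and of spilling on store 1, and $\omega\ge0$ is the rate at which energy is wasted. In states $\pm$ only the lossy line is available, so $\omega\ge|u|/2$.

Let $\theta=1-e^{-b_1}/48$ and $F=e^{\theta y}f_i(x_1)$, where $f_0=1$ and

$$
f_+(x_1)=\frac1{1+\theta}+\frac{e^{-(1+\theta)(b_1-x_1)}}{24},\qquad
f_-(x_1)=\frac3{3-\theta}+\frac{e^{-(3-\theta)x_1}}{24}.
$$

In states $\pm$, substitution gives $\mathcal GF=0$ when $\ell=u=\omega=0$. Since $\theta f_\pm\ge1/4$ and $|f_\pm'|\le1/8$, the terms in $u$ and $\omega$ have a nonnegative sum. The term in $\ell$ is at least $-Ce^{\theta B}\ell$.

In state $0$ no load is shed, and $\mathcal GF\ge e^{\theta y}(f_++f_--2)$. We have

$$
\frac1{1+\theta}+\frac3{3-\theta}-2=-\frac{2\theta(1-\theta)}{(1+\theta)(3-\theta)}\ge-(1-\theta).
$$

The smaller of $(1+\theta)(b_1-x_1)$ and $(3-\theta)x_1$ is at most $(1+\theta)(3-\theta)b_1/4\le b_1$. Therefore $\mathcal GF\ge e^{-b_1}/48$ in state $0$.

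For a causal policy, $\mathcal GF$ averages to zero, so $\mathsf{LLR}\ge\kappa e^{-b_1-\theta B}$. Meeting the target thus requires

$$
B+b_1\ge n-C+Be^{-b_1}/48 .
$$

In particular, $B\ge n/3$ for large $n$. The cost is

$$
B+10b_1\ge n-C+9b_1+ne^{-b_1}/144\ge n+9\log n-C' .
$$

### B. A policy with foresight

Take $b_1=\frac23\log n$ and $b_2=b_1+Y$, where $Y=n+C'$ for a constant $C'$ chosen below. We track a depth of discharge $y\in[0,Y]$ and an interval $I=[u,\ b_1-v]$ of attainable contents of store 1. Start from $y=u=v=0$, and use the following rules, in which any decrease of $u$ or $v$ stops at zero.

* In state $0$, $\dot y=0$ and $\dot u=\dot v=-8$.
* In state $+$, if $y=0$, the surplus is spilled and nothing moves. Otherwise, if $u=b_1$, it is exported and only $y$ moves, with $\dot y=-1/2$. Otherwise $(\dot y,\dot u,\dot v)=(-1,1,-1)$.
* In state $-$, if $y=Y$, the deficit is shed and nothing moves. Otherwise, if $v=b_1$, it is imported and only $y$ moves, with $\dot y=2$. Otherwise $(\dot y,\dot u,\dot v)=(1,-1,1)$.

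These rules preserve $u+v\le b_1$.

We need a path $x_1(t)\in I(t)$ with $|\dot x_1|\le8$ in state $0$, with $\dot x_1=0$ while spilling, shedding, exporting or importing, and with $\dot x_1=r_i$ otherwise. Under each rule, every point of a later interval can be traced back along such a path to an earlier one. In state $0$, we trace back linearly to the nearest point of the interval at the start of the visit.

The interval shrinks to a point infinitely often, almost surely. For example, this happens when a visit to $+$ longer than $2Y$ is followed, after a visit to $0$, by a visit to $-$ longer than $b_1$. Tracing back from these times defines $x_1$. This is the only use of foresight. Setting $x_2=b_1+Y-y-x_1\in[0,b_2]$ gives a policy satisfying (1).

The process $(y,u,v,X)$ is adapted, so Dynkin's formula applies to it. Let $\sigma=3/2$ and $(k_0,k_+,k_-)=(1,7,7)$. For $\theta<1$ close to $1$, let $h$ be $h(\theta r)$ rescaled so that $h_0=1$. At $\theta=1$ we have $\Lambda(r)=0$ and $h=(1,\frac12,\frac32)$. Hence we may assume

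$$
h_+\le1,\qquad \tfrac54\le h_-\le2,\qquad\Lambda(\theta r)\le-\kappa(1-\theta).
$$

Define

$$
F=e^{\theta y}\Big(h_i+k_ie^{\sigma(u-b_1)}+k_ie^{\sigma(v-b_1)}\Big).
$$

Away from all boundaries, the first summand contributes at most $-\kappa(1-\theta)e^{\theta y}$ to $\mathcal GF$. The other two contribute nonpositive amounts. Indeed, $Qk=(12,-6,-18)$, while their exponents grow at rates at most $(-12,\ \sigma-\theta,\ \sigma+\theta)$ in the three states.

Stopping $u$ or $v$ at zero adds at most $Ce^{\theta y-\sigma b_1}=Ce^{\theta y}/n$. Up to a term of the same size, exporting adds $e^{\theta y}[\frac\theta2(h_++7)-7\sigma]\le0$, and importing adds $e^{\theta y}[\theta(h_-+7)-7\sigma]\le0$. So with $\theta=1-C''/n$ for a large constant $C''$, we have $\mathcal GF\le0$ except while spilling or shedding.

While spilling, $y=0$ and $\mathcal GF\le C$. While shedding, $\mathcal GF=3(F_0-F_-)\le-\frac34e^{\theta Y}$. Averaging gives $\mathsf{LOLP}\le Ce^{-\theta Y}$, with constants independent of $C'$. This is at most $\delta$ if $C'$ is large enough and $n$ is large. The cost is

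$$
11b_1+b_2=12b_1+Y=n+8\log n+C'.\qquad∎
$$
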